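# When Is a Better Solution Statistically Better? A Classification for the Exact Better Solution Principle

Claude

*Autonomous unpublished manuscript*

**Abstract** The better solution principle (BSP) asserts that, of two solutions to a statistical optimization problem, the one with the smaller objective value is statistically better. Existing justifications compare probabilities of falling in a fixed good set, and cannot distinguish two consistent estimators. This paper determines when BSP holds exactly, that is, when the better of any two estimators has no larger average risk in finite samples. We allow general additive objective functions, continuous losses, and averaging weights. Without any smoothness, exact BSP forces every local minimum of the objective function to be global. In a smooth model of dimension $d$, it holds if and only if the objective differences and the log-likelihood ratios together span a space of dimension $d+1$. The model is then the boundary of a convex set. When this fails on a compact parameter space, for every loss and every large sample size some better solution has strictly larger risk at every parameter value. We also show that greater likelihood improves the probability of every neighborhood only for likelihoods of spherical, Euclidean, or hyperbolic type. Finally, in every compact smooth model without exact BSP, the worst risk ratio caused by increasing the likelihood exceeds one by exactly the order $\sqrt{\log n/n}$.

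**KEY WORDS:** Best subset regression; Convex hypersurface; Curved exponential family; Greater likelihood principle; Local minima; M-estimation.

## 1 Introduction

When the global solution to an estimation problem is out of reach, one computes several candidates and keeps the one with the best objective value. Xiong (2014a) called the belief behind this practice the *better solution principle* (BSP), and asked in particular whether greater likelihood means higher estimation accuracy. His comparison theorems assume that the objective function asymptotically separates good decisions from bad ones, and concern the probability of making a good decision. Guarantees of this type for subset regression are given by Xiong (2014b) and Guo, Zhu, and Fan (2020).

Separation does not settle the question about accuracy, because two consistent estimators both fall in a fixed neighborhood of the true parameter with probability tending to one. The simulations in Xiong (2014a) suggest something stronger. There, choosing between the median and a trimmed mean by likelihood gives a smaller mean squared error than either, already for ten observations. That paper leaves a nonasymptotic theory open.

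We ask when a smaller objective value guarantees no larger risk, for all pairs of estimators and with no remainder term. Risk is averaged over the parameter, with any weight that makes the statement true. We call this property *exact BSP*. The main results are as follows.

- *Local minima.* If exact BSP holds for some loss, then every local minimum of the objective function is global (Theorem 3.2). Multiple extrema, which motivate the principle, therefore rule it out.
- *Classification.* In a smooth model of dimension $d$, exact BSP holds if and only if the objective differences and log-likelihood ratios span a space of dimension $d+1$ (Theorem 4.1). This covers exponential families and a class of curved ones. Outside these models, no choice of smooth objective function, loss, or weight helps.
- *Uniform reversal.* Without exact BSP, on a compact parameter space, some worse solution strictly dominates a better one at every large sample size (Proposition 3.1).
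- *Neighborhoods.* Greater likelihood improves the probabilities of all neighborhoods only in three geometries (Theorem 4.2).
- *Size of the failure.* In a compact smooth model, greater likelihood increases the average Kullback–Leibler risk by at most a factor $1+C\sqrt{\log n/n}$. This order is attained whenever exact BSP fails (Theorem 4.3).
- *Least squares.* Over a closed connected set not contained in a line, Gaussian least squares has exact BSP only for affine subspaces and spheres (Theorem 5.1).

The closest earlier work concerns Bayes estimators. In exponential families the maximum likelihood estimator (MLE) is a generalized Bayes estimator for Kullback–Leibler loss (Diaconis and Ylvisaker 1979; Hartigan 1998). Ohnishi and Yanagimoto (2005) obtained Pythagorean relations for posterior risks in curved families with conjugate priors. These results are close to the sufficiency half of Theorem 4.1. Rukhin (1978) described the families with a real parameter whose posteriors are symmetric and unimodal, a one-dimensional precursor of Theorem 4.2. Umbilic and quadric models appear, for other reasons, in the sequential analysis of Kumon, Takemura, and Takeuchi (2011). The ordering of forecasts by *expected* scores is studied by Nau (1985) and Fissler and Ziegel (2019). We know of no earlier necessary and sufficient condition for a sample objective function to order all estimators by risk.

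Section 2 recalls the exponential family calculation. Section 3 defines exact BSP and derives its consequences without smoothness. Section 4 treats smooth models, Section 5 treats constrained least squares, and Section 6 gives some discussion.

## 2 A known example where BSP holds exactly

Throughout, $\ell_n(a)=\sum_{i=1}^n\log f(X_i,a)$ is the log-likelihood, and
$$K(\theta,a)=E_\theta\log\{f(X,\theta)/f(X,a)\}$$
is the Kullback–Leibler loss. In a regular exponential family $f(x,\theta)=\exp\{\theta't(x)-A(\theta)\}$,
$$K(\theta,b)-K(\theta,a)=(a-b)'\nabla A(\theta)-A(a)+A(b).$$
Give $\theta$ the Lebesgue weight. If the MLE exists, integration by parts shows that the posterior mean of $\nabla A(\theta)$ is the sample mean of $t$ (Diaconis and Ylvisaker 1979). The posterior mean of the difference above is therefore $\{\ell_n(a)-\ell_n(b)\}/n$.

This holds for all $a$ and $b$ at once, so they may depend on the sample in any way. A gain in likelihood is exactly a gain in average risk. We now determine how far this phenomenon extends.

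## 3 The comparison theorems

### 3.1 Exact BSP

Let $X_1,\ldots,X_n$ be i.i.d. from $P_\theta$, which has a positive density $f(\cdot,\theta)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathbb R^p$. The parameter space $\Theta$ is a locally compact separable metric space, and estimators take values in $\Theta$. The objective function is
$$\psi_n(a)=\sum_{i=1}^n\rho(X_i,a),$$
and we write $r_\theta(a)=E_\theta\rho(X,a)$.

**Assumption 3.1.** Distinct parameters give distinct distributions. The functions $f(x,\cdot)$ and $\rho(x,\cdot)$ are continuous, and $\rho\ge0$. For all $\theta$ and compact $F\subset\Theta$, $E_\theta\sup_{a\in F}\{\rho(X,a)+|\log f(X,a)|\}<\infty$.

**Assumption 3.2.** Each $r_\theta$ has compact sublevel sets, and $\theta$ is its only minimizer.

**Assumption 3.3.** For all $\theta$, $E_\theta\sup_a\log^+f(X,a)<\infty$. For some $m$, on a set of samples of positive measure, $\ell_m(a)\to-\infty$ as $a$ leaves every compact set.

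Assumption 3.3 is a condition of the type used by Wald (1949), and adds nothing when $\Theta$ is compact. Maximum likelihood corresponds to $\rho(x,a)=\sup_b\log f(x,b)-\log f(x,a)$.

A *loss* is a continuous function $L:\Theta^2\to[0,\infty)$ that vanishes exactly on the diagonal. An estimator $\xi$ is *better* than $\eta$ if $\psi_n(\xi)<\psi_n(\eta)$ whenever $\xi\ne\eta$. Excluding ties strengthens the negative results below. The positive results also hold with ties.

A comparison at each $\theta$ separately is impossible, since the constant estimator $\theta$ has zero risk at $\theta$. We therefore average.

**Definition 3.1.** BSP holds at sample size $n$ for a loss $L$ and a measure $\pi$ if
$$\int E_\theta\{L(\theta,\xi)-L(\theta,\eta)\}\,\pi(d\theta)\le0\tag{3.1}$$
whenever $\xi$ is better than $\eta$ and the double integral converges absolutely. We say that $\{\psi_n\}$ has *exact BSP* if, for some loss, this holds for infinitely many $n$ with weights $\pi_n$ of one of the following types.

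(W1) $\Theta$ is compact, and the $\pi_n$ are arbitrary probability measures.

(W2) $\pi_n=\pi$ is a nonzero locally finite measure. For some $m$, on a set of samples of positive measure,
$$\int\{1+|L(\theta,a)-L(\theta,b)|\}e^{\ell_m(\theta)}\pi(d\theta)<\infty\quad\text{for all }a,b.$$

On a compact space the definition has a meaning that involves no weights.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds, $\Theta$ is compact, and exact BSP fails. For every loss and every sufficiently large $n$, there are estimators such that $\xi$ is better than $\eta$ and*
$$E_\theta L(\theta,\xi)>E_\theta L(\theta,\eta)\quad\text{for all }\theta\in\Theta.$$
*They may share an auxiliary random variable, which is unnecessary if $\mu$ is nonatomic.*

*Proof.* Fix $n$. By Scheffé's lemma and uniform continuity of $L$, the risk differences of pairs with $\xi$ better than $\eta$ form an equicontinuous family on $\Theta$. Suppose that its convex hull contains no strictly positive function. Separating it from the open cone of such functions gives a probability measure satisfying (3.1). This can happen for only finitely many $n$.

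For every other $n$, a random choice among finitely many pairs has a strictly positive risk difference. If $\mu$ is nonatomic, Lyapunov's theorem replaces this choice by a partition of the sample space without changing the risk difference on a given finite subset of $\Theta$ (Dvoretzky, Wald, and Wolfowitz 1951). By equicontinuity, a sufficiently dense subset preserves positivity everywhere. $\square$

### 3.2 What exact BSP requires

Let $\mathcal Q$ be the convex class of probability measures $Q$ satisfying
$$cP_{\theta_1}\le Q\le C(P_{\theta_1}+\cdots+P_{\theta_k})$$
for some parameters $\theta_j$ and positive constants $c,C$. Put $r_Q(a)=E_Q\rho(X,a)$ and $h_Q(a)=E_Q\log f(X,a)$. By Assumption 3.3 and monotone convergence,
$$E_Q\sup_{a\notin F}\ell_m(a)\to-\infty\tag{3.2}$$
as the compact set $F$ exhausts $\Theta$. In particular, $-h_Q$ and $K(\theta,\cdot)$ have compact sublevel sets.

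Let $\mathcal R$ be the closure of $\{r_Q:Q\in\mathcal Q\}$ under locally uniform convergence. It is convex, and it contains $\psi_n/n$ for almost every sample. Indeed, for almost every $x$ the function $\rho(x,\cdot)$ lies in the support of the law of $\rho(X,\cdot)$ in the Polish space $C(\Theta)$. To approximate it, condition $P_\theta$ on a small neighborhood of this function, and mix the result with a small multiple of $P_\theta$.

**Theorem 3.1 (Comparison Theorem).** *Suppose that Assumptions 3.1–3.3 and exact BSP hold, with loss $L$.*

*(i) If $r\in\mathcal R$ and $\theta$ minimizes $r$, then*
$$r(a)<r(b)\ \Longrightarrow\ L(\theta,a)\le L(\theta,b).\tag{3.3}$$

*(ii) There is a function $J:\Theta\to[0,\infty]$, finite somewhere, with the following property. If $Q\in\mathcal Q$ and $\theta$ is the only minimizer of $r_Q$, then $\theta$ maximizes $h_Q-J$.*

*Proof.* We use only the sample sizes at which BSP holds. For fixed $a,b$,
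$$\int\{L(\theta,a)-L(\theta,b)\}e^{\ell_n(\theta)}\pi_n(d\theta)\le0\tag{3.4}$$
for almost every sample for which $\psi_n(a)<\psi_n(b)$ and the integral converges absolutely. Otherwise choose a violating set of finite positive measure on which the absolute integral is bounded. Taking $\xi=a$ there, $\xi=b$ elsewhere, and $\eta=b$ contradicts (3.1).

Since $Q\ll\mu$, we can apply (3.4) to samples from any $Q\in\mathcal Q$. The posterior limit below follows the argument of Berk (1966).

*Step 1: the limit of the posterior.* Fix a countable base of relatively compact open sets $U$. Pass to a subsequence along which every $n^{-1}\log\pi_n(U)$ converges in $[-\infty,0]$, and put
$$J(\theta)=\sup_{U\ni\theta}\{-\lim n^{-1}\log\pi_n(U)\}.$$
This function is lower semicontinuous. It is finite somewhere, by compactness under (W1), and because it vanishes on the support of $\pi$ under (W2).

Almost surely under $Q$, $\ell_n/n\to h_Q$ locally uniformly. For compact $F$ and open $G$, the use of small base sets gives
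$$\limsup\frac1n\log\int_Fe^{\ell_n}d\pi_n\le\sup_F(h_Q-J),\qquad
\liminf\frac1n\log\int_Ge^{\ell_n}d\pi_n\ge\sup_G(h_Q-J).\tag{3.5}$$

Under (W2) we must also control the tail. Almost surely some block of observations satisfies the integrability condition in (W2). Split the later observations into blocks, and apply (3.2) and the strong law. This shows that
$$\limsup\frac1n\log\int_{\Theta\setminus F}\{1+|L(\theta,a)-L(\theta,b)|\}e^{\ell_n(\theta)}\pi(d\theta)\tag{3.6}$$
is arbitrarily negative for large $F$.

Suppose that $h_Q-J$ has a unique maximizer $\theta$. By (3.5) and (3.6), the posterior mean of $L(\cdot,a)-L(\cdot,b)$ tends to its value at $\theta$. If $r_Q(a)<r_Q(b)$, then eventually $\psi_n(a)<\psi_n(b)$, so (3.4) gives (3.3) for $r_Q$ and this $\theta$. Taking $b=\theta$ shows that $\theta$ minimizes $r_Q$.

*Step 2: uniqueness after a perturbation.* Let $B_1,B_2,\ldots$ be a countable algebra generating the Borel sets. For $0<\epsilon\le1/2$ and $t\in[-\epsilon,\epsilon]^{\mathbb N}$, define $Q_t\in\mathcal Q$ by
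$$\frac{dQ_t}{dQ}=1+\sum_j2^{-j}t_j\{1_{B_j}-Q(B_j)\}.$$
The maximum of $h_{Q_t}-J$ is attained, and it is convex in each $t_j$. Every maximizer $\theta$ supplies the subgradient $2^{-j}\mathrm{Cov}_Q\{1_{B_j},\log f(X,\theta)\}$.

Take the $t_j$ independent and uniform. By Fubini's theorem, all partial derivatives of the maximum exist almost surely. Any two maximizers then have the same covariances, so their log-likelihood ratio is constant and they coincide. Thus Step 1 applies after changing the density of $Q$ by a factor in $[1-\epsilon,1+\epsilon]$.

*Step 3: passage to the limit.* Let $\theta$ minimize $r\in\mathcal R$, and let $r(a)<r(b)$. For small $s>0$, the function $r^*=(1-s)r+sr_\theta$ satisfies $r^*(a)<r^*(b)$ and has the unique minimizer $\theta$.

Choose $Q_k$ with $r_{Q_k}\to r$. Perturb $(1-s)Q_k+sP_\theta$ as in Step 2, with $\epsilon\to0$, to obtain $Q_k'$. Because $\rho\ge0$, we have $r_{Q_k'}\to r^*$ locally uniformly and $r_{Q_k'}\ge sr_\theta/2$. The minimizers $\theta_k$ supplied by Step 1 therefore stay in a compact set and converge to $\theta$. They satisfy $L(\theta_k,a)\le L(\theta_k,b)$ for large $k$, which proves (i).

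For (ii), perturb $Q$ itself. Again $\theta_k\to\theta$, and $\theta_k$ maximizes $h_{Q_k'}-J$. The conclusion follows because $h_{Q_k'}\to h_Q$ locally uniformly and $J$ is lower semicontinuous. $\square$

Let $B_t(\theta)$ denote the boundary in $\Theta$ of $\{a:L(\theta,a)\le t\}$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $\theta$ minimize $r\in\mathcal R$.*

*(i) The function $r$ is constant on each $B_t(\theta)$.*

*(ii) If $\theta$ is a limit of points that do not minimize $r$, then it is the only minimizer.*

*Proof.* (i) Let $a,b\in B_t(\theta)$. There are $a_k\to a$ with $L(\theta,a_k)>t=L(\theta,b)$. By (3.3), $r(a_k)\ge r(b)$, so $r(a)\ge r(b)$. Now interchange $a$ and $b$.

(ii) Let $a$ be a minimizer, and let $b_k\to\theta$ be non-minimizers. Then $L(\theta,a)\le L(\theta,b_k)\to0$. $\square$

### 3.3 Local minima

The next proof uses a mixture path, as in Nau (1985) and Fissler and Ziegel (2019).

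**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 and exact BSP hold, and that $\Theta$ has no isolated points. Then for every $n$ and almost every sample, each local minimizer of $\psi_n$ is a global minimizer.*

*Proof.* Suppose that $\theta$ minimizes $r\in\mathcal R$ on an open neighborhood $U$, but not on $\Theta$. For $0<s<1$, put $r^s=(1-s)r+sr_\theta$ and
$$M(s)=\min_{a\notin U}r^s(a)-r^s(\theta).$$
The minimum is attained because $r\ge0$ and $r_\theta$ has compact sublevel sets. The function $M$ is concave, hence continuous on $(0,1)$, and it is negative near zero. It is positive near one, since
$$M(s)\ge s\Big\{\min_{a\notin U}r_\theta(a)-r_\theta(\theta)\Big\}-(1-s)r(\theta).$$
Choose $s$ with $M(s)=0$. Then $r^s\in\mathcal R$ is minimized at $\theta$, at no other point of $U$, and at some point outside $U$. This contradicts Corollary 3.1(ii). $\square$

## 4 Greater likelihood principle and other smooth objectives

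### 4.1 The classification

**Assumption 4.1.** $\Theta$ is a connected smooth manifold of dimension $d\ge1$ without boundary. The functions $\rho(x,\cdot)$ and $\log f(x,\cdot)$ are infinitely differentiable. On compact subsets of a chart, each of their derivatives of positive order has an envelope whose $P_\theta$-moments are all locally bounded in $\theta$. The Fisher information and the Hessian $H(\theta)$ of $r_\theta$ at $\theta$ are positive definite.

These moment conditions justify the differentiation under expectations below. We write $s_\theta$ for the score.

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and 4.1, the following are equivalent.*

*(a) $\{\psi_n\}$ has exact BSP.*

*(b) Modulo null functions, the functions*
$$\rho(\cdot,a)-\rho(\cdot,b),\qquad\log f(\cdot,a)-\log f(\cdot,b),\qquad a,b\in\Theta,$$
*together span a space of dimension $d+1$.*

*(c) BSP holds at every sample size, ties included, for the loss $L(\theta,a)=r_\theta(a)-r_\theta(\theta)$ and a single weight of type (W2) with a smooth positive density.*

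The dimension in (b) is the smallest possible. A finite-dimensional space containing the log-likelihood ratios contains the $d$ components of $s_\theta$, which are linearly independent and have $P_\theta$-mean zero. It also contains a log-likelihood ratio with nonzero mean.

*Proof.* Clearly (c) implies (a). Steps 1–3 show that (a) implies (b), and Steps 4–5 show that (b) implies (c).

*Step 1: a condition at one point.* Fix $\theta$ and a chart. For a bounded function $\beta$, put $u_\beta(a)=E_\theta\{\beta(X)\rho(X,a)\}$. Suppose that $\nabla u_\beta(\theta)=0$. We claim that, for some number $\lambda$,
$$\nabla^2u_\beta(\theta)=\lambda H(\theta),\qquad\text{and also }u_\beta'''(\theta)=\lambda r_\theta'''(\theta)\text{ if }d=1.\tag{4.1}$$
Centering $\beta$ subtracts a multiple of $r_\theta$, so assume $E_\theta\beta=0$. For small $\epsilon$, the measure $Q=(1+\epsilon\beta)P_\theta$ belongs to $\mathcal Q$, and $\theta$ is the only minimizer of $r_Q=r_\theta+\epsilon u_\beta$. Near $\theta$ this follows from $H(\theta)>0$, and elsewhere from $|u_\beta|\le\|\beta\|_\infty r_\theta$.

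By Corollary 3.1(i), both $r_\theta$ and $u_\beta$ are constant on $B_t(\theta)$. So is the ratio
$$\frac{u_\beta(a)-u_\beta(\theta)}{r_\theta(a)-r_\theta(\theta)}.$$
As $t\downarrow0$, every ray from $\theta$ meets $B_t(\theta)$ at points tending to $\theta$. Hence $v'\nabla^2u_\beta(\theta)v/v'H(\theta)v$ does not depend on the direction $v$. This is the first part of (4.1).

If $d=1$, the function $u_\beta-\lambda r_\theta$ has zero first and second derivatives at $\theta$. It takes equal values at points on opposite sides of $\theta$ and arbitrarily close to it, so its third derivative is zero as well.

*Step 2: the dimension of the objective.* For $x$ in a set $\mathcal X_0$ of full measure, $\rho(x,\cdot)$ lies in the support of its law in $C^\infty(\Theta)$. Let $V$ be the linear span of these functions and the constants. Up to a constant, each $w\in V$ is a $C^3$ limit near $\theta$ of functions $u_\beta$.

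Differentiating $E_\theta\nabla\rho(X,\theta)=0$ gives $H(\theta)=-E_\theta\{\nabla\rho(X,\theta)s_\theta(X)'\}$. The components of $\nabla\rho(\cdot,\theta)$ are thus linearly independent, and $\beta\mapsto\nabla u_\beta(\theta)$ is onto. If $\nabla w(\theta)=0$, the approximating functions can therefore be corrected to have zero gradient. Hence $w$ satisfies (4.1).

By the same independence, near any point we can use $d$ members $y_1,\ldots,y_d$ of $V$ as coordinates. For arbitrary $w\in V$, apply (4.1) to $w-\sum_i\partial_iw(\theta)y_i$ at every $\theta$ in this chart. We obtain
$$\partial_i\partial_jw=\lambda_wH_{ij}$$
with a smooth function $\lambda_w$. For $d\ge2$, contract the identity $\partial_k(\lambda_wH_{ij})=\partial_i(\lambda_wH_{kj})$ with the inverse matrix $(H^{ij})$. This gives
$$(d-1)\partial_k\lambda_w=\lambda_w\sum_{i,j}H^{ij}(\partial_iH_{kj}-\partial_kH_{ij}).$$
For $d=1$, (4.1) gives $(\lambda_wH)'=\lambda_wr_\theta'''(\theta)$.

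In both cases $\lambda_w$ solves a homogeneous linear differential equation along every curve. If the gradient and Hessian of $w$ vanish at one point, $w$ is therefore constant nearby. The set of such points is open and closed, so $w$ is constant on $\Theta$. Thus $(\nabla w(\theta),\lambda_w(\theta))\in\mathbb R^{d+1}$ determines $w$ up to a constant. It follows that the differences $\rho(\cdot,a)-\rho(\cdot,b)$ span a space $\mathcal T$ of dimension at most $d+1$.

*Step 3: the likelihood.* Theorem 3.1(ii) with $Q=P_\theta$ gives $J(\theta)\le J(a)+K(\theta,a)$ for all $\theta,a$. So $J$ is finite, and locally $|J(\theta)-J(a)|=O(|\theta-a|^2)$. Hence $J$ is constant.

Applying Theorem 3.1(ii) to the measure $Q$ of Step 1, we see that $\theta$ maximizes $h_Q$. Thus $E_\theta\{\beta\nabla\rho(X,\theta)\}=0$ implies $E_\theta(\beta s_\theta)=0$ for bounded $\beta$. The components of $s_\theta$ are consequently linear combinations of those of $\nabla\rho(\cdot,\theta)$, and belong to $\mathcal T$. Integrating along paths shows that all log-likelihood ratios belong to $\mathcal T$. This proves (b).

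*Step 4: the convex set.* Assume (b). Let the components of $T$ be a basis of the span, and fix $\theta_0$. Outside one null set,
$$f(x,a)=f(x,\theta_0)e^{\langle T(x),\phi(a)\rangle},\qquad\rho(x,a)=\rho(x,\theta_0)-\langle T(x),\chi(a)\rangle,\tag{4.2}$$
with smooth maps $\phi,\chi:\Theta\to\mathbb R^{d+1}$. Put $\nu(\theta)=E_\theta T$. Then
$$K(\theta,a)=\langle\nu(\theta),\phi(\theta)-\phi(a)\rangle>0\quad(a\ne\theta).\tag{4.3}$$
So $\phi(\Theta)$ lies in the boundary of the closed convex set
$$\mathcal C=\bigcap_\theta\{v:\langle\nu(\theta),v-\phi(\theta)\rangle\le0\}.$$

The set $\phi(\Theta)$ affinely spans $\mathbb R^{d+1}$, by the observation preceding the proof. The map $\phi$ is injective, is an immersion because the Fisher information is positive definite, and is proper by (3.2) and (4.3). Its image is therefore closed, and is open in $\partial\mathcal C$ by invariance of domain. The boundary of a closed convex set with interior points is connected unless it consists of two parallel hyperplanes. The spanning property excludes that case. Hence $\phi(\Theta)=\partial\mathcal C$, with outer normal $\nu$.

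Define $\pi$ to be surface measure on $\partial\mathcal C$ divided by $|\nu|$. We check (W2). Write $S=\sum_iT(X_i)$. For the samples in Assumption 3.3, $\langle S,\cdot\rangle$ attains its maximum over $\mathcal C=\mathrm{conv}\,\partial\mathcal C$ on a compact face. By convexity, $\langle S,v\rangle\le c_1-c_2|v|$ on $\mathcal C$ for some $c_2>0$.

The area of $\partial\mathcal C$ in a ball grows polynomially with the radius. The loss differences $\langle\nu(\theta),\chi(a)-\chi(b)\rangle$ are $O(|\nu|)$. Finally, Pinsker's inequality and (4.3), used at two fixed values of $a$, give $1/|\nu|=O(1+|\phi|)$. These bounds prove (W2).

*Step 5: pairing the ends of parallel chords.* For $a\ne b$, let $w=\chi(a)-\chi(b)$. Then
$$L(\theta,b)-L(\theta,a)=\langle\nu(\theta),w\rangle,\qquad\psi_n(b)-\psi_n(a)=\langle S,w\rangle.$$
Since $\langle\nu(a),w\rangle>0>\langle\nu(b),w\rangle$, lines parallel to $w$ meet $\mathcal C$ in bounded segments. Let $v_-(z)$ and $v_+(z)$ be the ends, ordered along $w$, of the segment over a point $z$ in the projection of $\mathcal C$ on $w^\perp$. The area formula gives
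$$\int\langle\nu,w\rangle e^{\langle S,\phi\rangle}d\pi=|w|\int\big\{e^{\langle S,v_+(z)\rangle}-e^{\langle S,v_-(z)\rangle}\big\}dz.$$
Integrating along each segment, we obtain
$$\int\{L(\theta,b)-L(\theta,a)\}e^{\ell_n(\theta)}\pi(d\theta)
=\{\psi_n(b)-\psi_n(a)\}\,e^{\ell_n(\theta_0)}\int_{\mathcal C}e^{\langle S,v\rangle}dv,\tag{4.4}$$
whenever the left side converges absolutely, with $0\cdot\infty=0$. Substituting $a=\xi$ and $b=\eta$ and integrating over the sample proves (c). $\square$

We call a model whose log-likelihood ratios span $d+1$ dimensions a *hypersurface model*. In such a model, maximum likelihood maximizes a linear function over the convex set $\mathcal C$.

**Remark 4.1.** Theorem 4.1 shows that if any smooth additive objective has exact BSP, then so does the likelihood, for Kullback–Leibler loss. By (4.4), choosing the candidate of greatest likelihood from any finite collection is then, on average, at least as good as each candidate.

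### 4.2 Examples

Regular exponential families are hypersurface models, with $T=(t,1)$ and $\phi(\theta)=(\theta,-A(\theta))$ up to translation. Here $\pi$ is Lebesgue measure, and (4.4) needs no Assumption 3.3. Curved examples include the von Mises–Fisher family with known concentration and Fisher's Nile model $\exp(-\theta x_1-x_2/\theta)$. The family $N(\theta,\theta^2)$ is not one, since its ratios span $1,x,x^2$.

Consider the principal component model $N(0,I_{d+1}+\theta\theta')$, where $\theta$ is a unit vector up to sign. Its ratios span the traceless quadratic forms, whose dimension exceeds $d+1$ when $d\ge2$. Proposition 3.1 therefore applies, although the likelihood has no spurious local maxima.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the likelihood of a location family $f_0(x-\theta)$ on $\mathbb R$ has exact BSP if and only if, up to an additive constant, $\log f_0(x)$ has one of the forms*
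$$-\alpha(x-\beta)^2,\qquad\alpha x-\beta e^{\lambda x},\qquad-\alpha e^{\lambda x}-\beta e^{-\gamma x}.$$

*Proof.* Condition (b) says that the translates of $(\log f_0)'$ span two dimensions. This function then solves a linear differential equation of order two with constant coefficients. The displayed forms correspond to a double root at zero, one root at zero, and two real roots of opposite signs. In every other case $\log f_0$ is bounded on a half-line, so $f_0$ is not integrable. The converse is immediate from (b). $\square$

**Remark 4.2.** The $t_5$ and Cauchy families simulated by Xiong (2014a) are excluded. Take squared error and the Lebesgue weight. For every large $n$, on a set of samples of positive measure, some $a$ has greater likelihood than some $b$ but is farther from the posterior mean. By continuity, $a-X_1$ and $b-X_1$ can be taken to be fixed rational numbers on a shift-invariant set of positive measure, on which the posterior second moment of $\theta-X_1$ is bounded. Use $a$ and $b$ there, and the median elsewhere. Both estimators are equivariant, so their risks are averages of posterior risks. The one with greater likelihood has larger mean squared error at every $\theta$.

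### 4.3 Probabilities of neighborhoods

Xiong (2014a) measures accuracy by the probability of lying in a neighborhood of the true parameter. Its exact version is more demanding than (3.1).

**Definition 4.1.** The likelihood has *coverage BSP* if there are a smooth loss $L$, with positive definite Hessian in $a$ on the diagonal, and a weight of type (W2) with full support, such that (3.1) holds with $1\{L>t\}$ in place of $L$ for all $n$ and all $t>0$.

**Theorem 4.2.** *Under Assumptions 3.1–3.3 and 4.1, the likelihood has coverage BSP if and only if the model is a hypersurface model and $\partial\mathcal C$ is an ellipsoid, an elliptic paraboloid, or one sheet of a two-sheeted hyperboloid.*

*Proof.* *Sufficiency.* After an affine transformation, these hypersurfaces are the sphere, the paraboloid $\{(y,|y|^2/2)\}$ over Euclidean space, and the hyperboloid model of hyperbolic space. Let $\pi$ be Riemannian volume. With $\delta$ denoting distance, let $L$ be $1-\cos\delta$, $\delta^2/2$, and $\cosh\delta-1$, respectively. Condition (W2) follows as in Step 4 above.

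Let $\sigma$ be the reflection that exchanges $a$ and $b$. In each geometry,
$$\phi(\theta)-\phi(\sigma\theta)=c(\theta)\{\phi(a)-\phi(b)\},$$
where $c(\theta)>0$ if $\theta$ is closer to $a$. Thus $\ell_n(a)\ge\ell_n(b)$ implies $\ell_n(\theta)\ge\ell_n(\sigma\theta)$ for such $\theta$. Take balls of equal radius about $a$ and $b$. The map $\sigma$ preserves volume and exchanges the parts in which they differ. The ball about $a$ therefore has at least as much mass under $e^{\ell_n}d\pi$. Integration over the sample gives coverage BSP.

*Necessity.* Integrating over $t$ gives exact BSP for $L$, so the model is a hypersurface model. Let $g$ be the Riemannian metric whose squared distance agrees with $L$ to second order. We first show that $k=K(\theta_0,\cdot)$ is radial near each $\theta_0$.

Put $M_t(a)=\min\{k(\theta):L(\theta,a)\le t\}$. This is lower semicontinuous in $a$, since $k$ has compact sublevel sets. Apply (3.4) to the indicator loss, sample from $P_{\theta_0}$, and use (3.5) and (3.6) with $J=0$. We obtain
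$$M_t(a)\le M_{t'}(b)\quad\text{if }k(a)<k(b)\text{ and }0<t'<t.$$
By semicontinuity, this extends to $k(a)=k(b)$ when $\nabla k(a)\ne0$. Also,
$$M_t(a)=k(a)-\sqrt t\,|\nabla k(a)|_g+o(\sqrt t).$$
Hence $|\nabla k|_g$ is constant on each small level set of $k$. Write it as $F(k)$, where $F(c)$ is of order $\sqrt c$. The function $\int_0^kdc/F(c)$ vanishes at $\theta_0$ and has unit gradient nearby, so it equals the distance from $\theta_0$. Thus $k$ is radial.

The rest adapts the classical characterization of quadrics by a vanishing cubic form (Nomizu and Sasaki 1994). Let $\nabla$ be the Levi-Civita connection of $g$, and let $q(s)$ be the image under $\phi$ of a unit-speed geodesic. By (4.3) and radiality, we can rescale $\nu$ by a smooth positive function so that
$$\langle\nu,d\phi\rangle=0,\qquad\langle\nu,\nabla^2\phi\rangle=-g,\qquad\langle\nu,q'''\rangle=\langle\nu,q^{(5)}\rangle=0.\tag{4.5}$$
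Differentiation gives
$$\langle d\nu(u),d\phi(v)\rangle=g(u,v),\qquad
\langle d\nu(u),\nabla^2\phi(v,w)\rangle=-\langle\nu,\nabla^3\phi(u,v,w)\rangle.$$
The last tensor is symmetric, because commuting derivatives changes $\nabla^3\phi$ only by tangent vectors. It vanishes when $u=v=w$ by (4.5), so it is zero.

The vectors $\nu$ and $d\nu(u)$ span $\mathbb R^{d+1}$. Define $\zeta$ by $\langle\nu,\zeta\rangle=-1$ and $\langle d\nu,\zeta\rangle=0$. Then $\nabla^2\phi=g\zeta$. Moreover $\langle\nu,d\zeta\rangle=0$, so $d\zeta=-d\phi\circ A$ for a field of linear maps $A$.

We claim that $A=\kappa I$ with $\kappa$ constant. If $d\ge2$, commuting derivatives shows that the curvature tensor is $R(u,v)w=g(v,w)Au-g(u,w)Av$. Since $g(R(u,v)v,v)=0$, we have $g(Au,v)=0$ for orthogonal $u,v$. Hence $A=\kappa I$, and $0=d(d\zeta)=-d\kappa\wedge d\phi$ shows that $\kappa$ is constant. If $d=1$, then $q'''=-\kappa q'$, and (4.5) gives $0=\langle\nu,q^{(5)}\rangle=2\kappa'$.

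The geodesic from $\theta$ in the unit direction $v$ therefore satisfies
$$q(s)=\phi(\theta)+y(s)\,d\phi(v)+z(s)\,\zeta(\theta),$$
where $y''=-\kappa y$, $z'=y$, $y(0)=z(0)=0$, and $y'(0)=1$. It follows that $y^2=2z-\kappa z^2$. So $\partial\mathcal C$ is locally one of the stated quadrics. Quadrics of these types that share an open piece coincide, and $\partial\mathcal C$ is closed and connected. This completes the proof. $\square$

### 4.4 How much worse can a better solution be?

Let $\Theta$ be compact, and let $\pi$ be a probability measure with a smooth positive density. Put
$$R_n(\xi)=\int E_\theta K(\theta,\xi)\,\pi(d\theta),\qquad
\Gamma_n=\sup\left\{\frac{R_n(\xi)}{R_n(\eta)}:\ell_n(\xi)\ge\ell_n(\eta)\right\}.$$
The supremum is over all pairs of estimators satisfying the inequality for every sample. Write $\delta_n=\sqrt{\log n/n}$.

**Theorem 4.3.** *Suppose that $\Theta$ is compact and that Assumptions 3.1 and 4.1 hold for the likelihood. In a hypersurface model, the normalized weight of Theorem 4.1 gives $\Gamma_n=1$ for all $n$. In every other model, for every such $\pi$, there are $c,C>0$ with*
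$$1+c\delta_n\le\Gamma_n\le1+C\delta_n\quad\text{for all large }n.$$

*Proof.* The first statement follows from (4.4). Below, $P$ and $E$ refer to drawing $\theta$ from $\pi$ and then the sample from $P_\theta$. Constants may change from line to line.

*An identity for the risk.* Regress the log-likelihood ratio on the score under $P_\theta$:
$$\log f(x,a)-\log f(x,\theta)=-K(\theta,a)+v(\theta,a)'s_\theta(x)+e_{\theta,a}(x).\tag{4.6}$$
The residual has mean zero and is uncorrelated with $s_\theta$. It is a global form of the residual defining statistical curvature (Efron 1975). The coefficient $v(\cdot,a)$ is a smooth vector field, and in a chart $v(\theta,a)=a-\theta+O(|a-\theta|^2)$.

Let $D(\cdot,a)$ be minus its divergence with respect to $\pi$, so that $D(\theta,\theta)=d$. Since $K$ is comparable to squared distance, $|v|+|D-d|\le C\sqrt K$. Integration by parts in $\theta$, as for the van Trees inequality (Gill and Levit 1995), gives
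$$E\{v(\theta,\xi)'\nabla\ell_n(\theta)\}=ED(\theta,\xi).$$
By the Cauchy–Schwarz inequality, $d-C\sqrt{R_n(\xi)}\le C\sqrt{nR_n(\xi)}$. Hence $R_n(\xi)\ge c/n$ for every estimator. With $W_n(\theta,a)=\sum_ie_{\theta,a}(X_i)$, (4.6) also yields
$$nR_n(\xi)=E\{\ell_n(\theta)-\ell_n(\xi)\}+ED(\theta,\xi)+EW_n(\theta,\xi).\tag{4.7}$$

*Upper bound.* Let $Z_n$ be the supremum of the norms of the first two derivatives of $a\mapsto\ell_n(a)+nK(\theta,a)$. These derivatives are centered i.i.d. sums. Truncate their envelopes at $n^{1/4}$ and apply Bernstein's inequality on a grid of polynomial size. For large $n$ this gives
$$P(Z_n>Cn\delta_n)\le n^{-4},\qquad EZ_n^2\le Cn^2.\tag{4.8}$$
The function $W_n(\theta,\cdot)$ and its gradient vanish at $\theta$. Consequently it is $CZ_n$-Lipschitz, and $|W_n(\theta,a)|\le CZ_nK(\theta,a)$. Using (4.7), (4.8), and $R_n(\xi)\ge c/n$, we find that every estimator satisfies
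$$\big|nR_n(\xi)-d-E\{\ell_n(\theta)-\ell_n(\xi)\}\big|\le Cn\delta_nR_n(\xi).$$
Thus $\ell_n(\xi)\ge\ell_n(\eta)$ implies $(1-C\delta_n)R_n(\xi)\le(1+C\delta_n)R_n(\eta)$.

*Lower bound.* There are $\theta_0,a_0,b$ such that
$$K(\theta_0,a_0)=K(\theta_0,b),\qquad\nabla_aK(\theta_0,a_0)\ne0,\qquad\mathrm{Var}_{\theta_0}(e_{\theta_0,a_0}-e_{\theta_0,b})>0.$$
Otherwise, by (4.6), each $u_\beta$ with $\nabla u_\beta(\theta)=0$ would be constant on the small level sets of $K(\theta,\cdot)$. Steps 1 and 2 of Theorem 4.1 would then show that the model is a hypersurface model.

Choose a short arc through $a_0$ on which $K(\theta_0,\cdot)$ has nonzero derivative. For $\theta$ in a small neighborhood $U$ of $\theta_0$, there is a point $a_\theta$ in the middle half of the arc, smooth in $\theta$, with $K(\theta,a_\theta)=K(\theta,b)$. Put
$$y(x,\theta)=e_{\theta,a_\theta}(x)-e_{\theta,b}(x),\qquad Y_n(\theta)=\sum_iy(X_i,\theta).$$
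We may assume that $\mathrm{Var}_\theta\,y(X,\theta)\ge c$ on $U$. Since $y$ has mean zero and is uncorrelated with the score, differentiation gives $E_\theta\nabla_\theta y(X,\theta)=0$.

Let $G_n$ be the event that $Z_n$ and the supremum of the centered gradient of $Y_n$ are at most $Cn\delta_n$. As in (4.8), $P(G_n^c)=O(n^{-4})$. On $G_n$, an MLE $\hat\theta$ is within $C\delta_n$ of $\theta$.

Fix a neighborhood $U'$ of $\theta_0$ with compact closure in $U$. On $G_n\cap\{\hat\theta\in U'\}$, Taylor expansion gives
$$Y_n(\hat\theta)=Y_n(\theta)+O(\log n).$$
On the same event, the equation $\ell_n(a)=\ell_n(b)+1$ has a solution on the arc, and every solution is within $C\delta_n$ of $a_\theta$.

Let $A_n$ be the event that $\hat\theta\in U'$, $Y_n(\hat\theta)\ge\epsilon n\delta_n$, and this equation has a solution. It depends only on the sample. For small fixed $\epsilon>0$, the Berry–Esseen theorem applied to $Y_n(\theta)$ gives $P(A_n)\ge n^{-1/4}$ for large $n$. On $A_n$, let $\xi$ be the first solution on the arc and let $\eta=b$. Elsewhere let $\xi=\eta=\hat\theta$. Then $\xi$ is better than $\eta$, and on $A_n\cap G_n$,
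$$W_n(\theta,\xi)-W_n(\theta,\eta)\ge\epsilon n\delta_n-C\log n.$$
By (4.7) and (4.8),
$$n\{R_n(\xi)-R_n(\eta)\}\ge P(A_n)(\epsilon n\delta_n-C\log n)-O(n^{-1}).$$
Also $R_n(\eta)\le CP(A_n)+C\delta_n^2\le C'P(A_n)$. Division proves the lower bound. $\square$

## 5 Constrained least squares and better subsets

Constraint sets in regression are usually not manifolds, but Section 3 still applies to them.

**Theorem 5.1.** *Let $P_\theta=N(\theta,I_p)$ and $\rho(x,a)=|x-a|^2$. Let $\Theta\subset\mathbb R^p$ be closed, connected, and not contained in a line. Exact BSP holds if and only if $\Theta$ is an affine subspace or a sphere in an affine subspace.*

*Proof.* Sufficiency follows from Theorem 4.1. For necessity, work in the affine hull $\mathcal E$ of $\Theta$. Assumptions 3.1–3.3 hold, and $\mathcal R$ contains $|y-\cdot|^2$ for every $y$. By connectedness and Corollary 3.1(ii), each such function is constant on $\Theta$ or has a unique minimizer.

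Suppose that it is constant for some $y_0\in\mathcal E$. Then $\Theta$ lies on a sphere about $y_0$, and every nonconstant linear function on $\mathcal E$ has a unique maximizer on $\Theta$. Each boundary point of $\mathrm{conv}\,\Theta$ lies in an exposed face, and hence belongs to $\Theta$. Thus $\mathrm{conv}\,\Theta$ is the whole ball, and $\Theta$ is the sphere.

Otherwise every point of $\mathcal E$ has a unique nearest point in $\Theta$. The Bunt–Motzkin theorem states that a closed Euclidean set with this property is convex (Schneider 2014, Section 1.2). If $\Theta\ne\mathcal E$, take $y\in\mathcal E\setminus\Theta$ with nearest point $\theta$. By Corollary 3.1(i), both $|y-a|$ and $|\theta-a|$ are constant on $B_t(\theta)$. Any two segments from $\theta$ into $\Theta$ meet this set when $t$ is small, so they make the same angle with $y-\theta$. This is impossible, because $\Theta$ has interior points in $\mathcal E$ and $\dim\mathcal E\ge2$. $\square$

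**Remark 5.1.** Consider $n$ replications of a design $\mathbf X$, and let $\Theta=\{\mathbf X\beta:\|\beta\|_0\le M\}$ with $1\le M<\mathrm{rank}\,\mathbf X$. Theorem 5.1 shows that best subset regression has exact BSP for no continuous loss in the mean vector.

The conclusion changes if the true mean ranges over the whole column space while the estimators remain sparse. Since (4.4) holds for every pair of decisions, better fit then gives smaller average prediction risk. The failure arises when the true parameter is assumed to satisfy the constraint.

## 6 Discussion

### 6.1 Summary

An additive objective function can order all estimators by risk only if it has no spurious local minima. Among smooth models, the complete answer is the dimension condition of Theorem 4.1. For the likelihood in other compact smooth models, the principle fails by a relative amount of order $\sqrt{\log n/n}$. The upper bound still supports selection by likelihood, since it does not depend on how many candidates are compared or how they were computed.

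### 6.2 Limitations of this paper

The objective functions are additive and the losses are continuous. Trimmed criteria and the zero–one loss for subset selection are not covered. The necessary conditions concern infinitely many sample sizes, and leave room for exceptions at finitely many. The reversed pairs are constructed for the purpose, so a particular pair of familiar estimators may still obey BSP. The constants in Theorem 4.3 depend on the model and the weight.

### 6.3 Future directions

Identity (4.7) holds in every dimension. Bounding its last two terms as $d$ grows would show how many observations are needed before likelihood comparisons become reliable. It would also be useful to identify classes of algorithms whose outputs obey exact BSP in models where arbitrary estimators do not.
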